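# The Price of One-Hot Encoding: Conditional Hardness of Sparse Decision Trees on Complete Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Most solvers for optimal sparse Decision Trees (DTs) one-hot encode their categorical attributes. Chaouki, Read and Bifet found multi-way splits much faster to search, and proposed collapsing a multi-way solution into a binary one. We study this gap on *complete tables*, in which every combination of categories occurs exactly once. On a complete table with $n$ rows, the optimal multi-way DT can be found in polynomial time. For one-hot DTs, we prove that no quasi-polynomial algorithm distinguishes an optimal objective of at least $1-\varepsilon$ from one of at most $1/2+\varepsilon$, unless NP has randomised quasi-polynomial algorithms. The hard tables have two classes, a number of categories that grows with $n$, and a penalty that shrinks with $n$. Conversely, for a fixed number of classes and all fixed $\varepsilon,\gamma>0$, we find an $\varepsilon$-optimal one-hot DT for any complete table in time $2^{O(n^\gamma)}$. The lower bound works by making a sparse DT act as the prover of an interactive proof.

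## 1. Introduction

A DT is interpretable only while it is small, so modern solvers maximise accuracy minus a penalty for each split. Nearly all of them work with binary features. A categorical attribute $X$ is first replaced by the tests "$X=c$", one for each category $c$.

The Branches algorithm of Chaouki et al. (2025) can also split on an attribute directly, and in their experiments this is much faster. They attribute the difference to the empty branches that one-hot encoding adds to the search space. They suggest solving the multi-way problem first and then collapsing the solution, perhaps into a binary DT. This raises a basic question: is the cost of one-hot encoding a defect of current search strategies, or is it part of the problem?

Known hardness results do not answer this, because on arbitrary datasets both problems are NP-hard. We therefore consider complete tables, whose attributes are independent and uniform and whose labels are all given. Here the multi-way problem is polynomial. There is also good reason to expect the one-hot problem to be easy to approximate, since dense optimisation problems usually admit polynomial or quasi-polynomial approximation schemes.

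We show that this expectation fails. Assume that NP has no randomised quasi-polynomial algorithms. Then, on two-class complete tables, no quasi-polynomial algorithm can always reach objective $1/2+\varepsilon$, even when some one-hot DT reaches $1-\varepsilon$ (Theorem 4.4 and Corollary 4.5). A single leaf already reaches $1/2$. In particular, no efficient procedure can always collapse an optimal multi-way DT into a good one-hot DT. The result is asymptotic and uses many categories and a very small penalty. Many categories are necessary, as tables with polylogarithmically many can be solved exactly in quasi-polynomial time.

We also give a $2^{O(n^\gamma)}$-time approximation scheme for complete tables with a fixed number of classes, for every $\gamma>0$ (Theorem 5.2). Our quasi-polynomial reduction therefore cannot be made polynomial unless NP has subexponential algorithms.

The lower bound rests on one observation. A one-hot DT can exclude an arbitrary set of categories and, if all the tests fail, continue in a single branch without learning the attribute. It thereby *commits* to a long string, from which a random sample can be drawn later. We build a table on which every sparse and accurate DT must use such commitments to prove that a formula is satisfiable.

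## 2. Related Work

**Search algorithms:** Hu et al. (2019), Lin et al. (2020) and Demirović et al. (2022) optimise DTs over binary features, and van der Linden et al. (2026) compare search strategies. For Boolean attributes, dynamic programming minimises a DT in time polynomial in its truth table (Guijarro et al., 1999). Under the uniform Boolean distribution, near-optimal DTs can be learned in quasi-polynomial time (Mehta & Raghavan, 2002), and faster with queries (Blanc et al., 2022). For general product distributions, Soltani Moakhar et al. (2026) obtain guarantees that depend on the depth of the target.

**Hardness:** Lower bounds go back to Hyafil & Rivest (1976) and Hancock et al. (1996). The closest to ours are those of Koch et al. (2023; 2024). They prove that properly learning DTs with queries is NP-hard, even within any constant factor in size. Like us, they use vertex covers followed by a product construction. Their reductions choose the data distribution, whereas ours must use the uniform one and list its whole support. Truth-table minimisation is known to be hard for other models, such as DNF formulas (Allender et al., 2008).

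**Dense problems:** Dense constraint satisfaction has polynomial-time approximation schemes (Arora et al., 1999; Frieze & Kannan, 1999), and free games have quasi-polynomial ones (Aaronson et al., 2014). Our upper bound applies Frieze–Kannan regularity recursively.

**Proof systems:** Our protocol uses sum-check (Lund et al., 1992; Babai et al., 1991), the folding step of FRI (Ben-Sasson et al., 2018), and the conversion of queries into evaluation claims from STIR and WHIR (Arnon et al., 2024; 2025). These ingredients are not new. Our contribution is to implement such a protocol in a sparsity objective on uniform data.

## 3. Problem Formulation

### 3.1. Complete tables

There are $q$ attributes with $C\ge2$ categories each. A *complete table* is a labelling $Y:[C]^q\to[K]$, given as a list of $n=C^q$ rows. For a DT $T$, let $\mathcal H(T)$ be its accuracy on the table and $\mathcal S(T)$ its number of splits. The objective is
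$$\mathcal H_\lambda(T)=\mathcal H(T)-\lambda\,\mathcal S(T).$$

A split of a *multi-way DT* has one child per category. The search graph of Branches then has $(C+1)^q\le n^{\log_2 3}$ branches, so dynamic programming finds the optimum in polynomial time.

A split of a *one-hot DT* is a test "$X_a=c$". We write $\mathrm{OPT}_\lambda$ for the best objective of a one-hot DT. From now on, DTs are one-hot unless stated otherwise.

### 3.2. Boxes and hits

The rows that reach a node form a *box* $A_1\times\dots\times A_q$. Given the node, the attributes of a random row are independent and uniform on the sets $A_a$. Dynamic programming over boxes finds $\mathrm{OPT}_\lambda$ in time $2^{qC}\mathrm{poly}(n)$. We delete tests whose outcome is certain.

A *hit* is a test answered "yes". An attribute is *read* once it has been hit, and *to read* it means to test its values until this happens. A leaf with $h$ hits has mass at most $C^{-h}$, so hits govern the size of a DT when $C$ is large.

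Extend each leaf by reading all unread attributes, allowing the final test on an attribute to be certain. The *rank* of an attribute on a row is the number of tests made on it, up to and including its hit.

**Lemma 3.1.** *For any DT and a uniformly random row, the ranks are independent and uniform on $[C]$.*

All proofs are in Appendix A.

## 4. The Reduction

Let $\varphi$ be a 3-CNF formula with at most $2^d$ variables and clauses. Asymptotic notation refers to $d\to\infty$. Let $\mathbb F$ be a field whose size $f$ is a power of two with $d^2\le f<2d^2$. The polynomials $P,P_j,Q$ below are multilinear over $\mathbb F$.

### 4.1. A protocol with sampled commitments

Each round consists of a message from the prover followed by a uniformly random challenge.

**Lemma 4.1 (Sum-check).** *There is a protocol with $3d+1$ rounds, with an empty first message and $O(1)$ field elements in each later one. Its challenges determine three points of $\mathbb F^d$, and the prover then claims a value at each.*

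1. *If $P$ extends a satisfying assignment, the honest prover passes all tests and claims the true values of $P$.*
2. *If $\varphi$ is unsatisfiable, fix any $P$. Each round has a set of bad challenges, determined by $P$ and the transcript so far. Its density is at most $d/f$ in the first round and $2/f$ afterwards. If all tests pass and no challenge is bad, some claimed value differs from that of $P$.*

For each *level* $j=0,\dots,d-1$ there are $f^4$ *slots*. A slot holds a uniformly random *symbol* $(b,\ell)$, where $b\in\mathbb F^{d-j-1}$ and $\ell:\mathbb F\to\mathbb F$ is affine. The symbol *agrees* with a polynomial $P$ in $d-j$ variables if $\ell=P(\cdot,b)$. This has probability $f^{-2}$.

To *commit* to $P_j$, the prover selects some slots of level $j$ by sending one bit per slot. The honest prover selects those that agree with $P_j$. The verifier tests that at least $f^2/2$ are selected. At level $d$ the polynomial is a constant, and the prover simply sends it.

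The full protocol has $J=5d+1$ rounds. It starts with sum-check, whose first message now commits to $P_0$, the extension of the assignment. The three points and their claimed values form the *list* of level $0$. These values are sent with the next message. Two rounds follow for each $j=0,\dots,d-1$.

**Folding:** For each point $(a,b)$ in the list of level $j$, the prover sends an affine function $\ell$, honestly $P_j(\cdot,b)$. If the point carries a value, the verifier tests that it equals $\ell(a)$. The challenge is $\alpha_j\in\mathbb F$. The point $b$ enters the list of level $j+1$ with the *folded value* $\ell(\alpha_j)$.

**Opening:** The prover commits to $P_{j+1}$, honestly $P_j(\alpha_j,\cdot)$. The challenge consists of $f^3$ independent uniform slots of level $j$, which are *opened*. For each opened symbol $(b,\ell)$, the point $b$ enters the list of level $j+1$. It carries the value $\ell(\alpha_j)$ if the slot was selected, and no value otherwise.

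Finally, the verifier tests that every value in the list of level $d$ equals $P_d$.

Fix the challenges and the opened symbols. The verifier's decision is then a circuit of size $\mathrm{poly}(d)$ in the message bits, constructible in time $2^{O(d)}$. We convert it into a 3-CNF formula $\psi$ with auxiliary variables, padded so that its numbers of variables and clauses are fixed.

### 4.2. The base table

The base table has many classes. Its attributes are *vertices* and *challenge attributes*. We define edge sets $E_1,\dots,E_{J+1}$ on the vertices, following the standard reduction from 3-SAT to Vertex Cover (Garey & Johnson, 1979).

- Each message bit of round $r$ has two vertices $u_0,u_1$, joined in $E_r$. Reading $u_i$ will mean sending $i$.
- If the bit belongs to a slot, there are two more vertices $Z,Z'$, and $E_r$ contains the cycle $Z,Z',u_0,u_1$. Its only covers of size two are $\{Z,u_0\}$ and $\{Z',u_1\}$.
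- Each auxiliary variable of $\psi$ has a pair of vertices, joined in $E_{J+1}$. Each clause has a triangle in $E_{J+1}$, and each corner is joined to the vertex of its literal.

Let $M=\mathrm{poly}(d)$ be the number of vertices. Then $M\ge f^4$, and there are at most $2M$ edges. Each round also has a *block* of $B$ challenge attributes. Set
$$B=M^5,\qquad m=M+JB,\qquad C=2^{20m},\qquad \eta=2^{-\lceil 3\log_2M\rceil},\qquad \varepsilon_0=\eta/m^2 .$$

All $m$ attributes take values in the field with $C$ elements, written as bit strings. The symbol of a slot is given by the leading bits of its $Z$. The challenge of round $r$ is given by the leading bits of the sum of block $r$. Thus $E_1,\dots,E_J$ are fixed. The set $E_{J+1}$ depends only on the blocks and the attributes $Z$, and none of these is an endpoint in it.

An edge *rings* if the product of its endpoints begins with $\log_2(1/\eta)$ zero bits. Let $\mathrm{stop}(x)$ be the first $r$ for which an edge of $E_r$ rings on the row $x$, or $\infty$ if there is none. Block $r$ is *needed* if $r<\mathrm{stop}(x)$. The label $F(x)$ consists of:

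- the number $\mathrm{stop}(x)$;
- the names and values of all attributes in needed blocks;
- if $\mathrm{stop}(x)>J$, the names and values of $Z$ and $Z'$ for every opened slot.

To be confident that an edge is silent, a DT must read one of its endpoints. It should do so before it looks at the next block, since that expensive block is not needed if the edge rings. This forces each message to precede its challenge.

Let $w(x)$ count one for each pair outside the slots, two for each slot, two for each triangle, and one more for each distinct opened slot. Define
$$v=\mathbb E_x\big[B\cdot(\text{number of needed blocks})+w(x)\big]\le m .$$

**Proposition 4.2 (Completeness).** *If $\varphi$ is satisfiable, some DT computes $F$ exactly with at most $v+o(1)$ expected hits.*

**Proposition 4.3 (Soundness).** *If $\varphi$ is unsatisfiable, every DT that computes $F$ with error at most $\varepsilon_0$ makes at least $v+1-o(1)$ expected hits.*

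### 4.3. From hits to sparsity

We take many independent copies of the base table and hash the tuple of labels to one bit. The gap of one hit per copy becomes a large gap in size.

**Theorem 4.4 (Hardness).** *Fix $\delta\in(0,1)$. A randomised algorithm running in time $2^{\mathrm{poly}(d)}$ maps $\varphi$ to a two-class complete table with $n=2^{\mathrm{poly}(d)}$ rows, an integer $s$ and a penalty $\lambda$, with the following properties.*

1. *If $\varphi$ is satisfiable, some one-hot DT with at most $s$ splits has accuracy $1-o(1)$, and $\mathrm{OPT}_\lambda\ge1-o(1)$.*
2. *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ every one-hot DT with at most $s\cdot2^{(\log_2 n)^{1-\delta}}$ splits has accuracy at most $1/2+o(1)$, and $\mathrm{OPT}_\lambda\le1/2+o(1)$.*

**Corollary 4.5.** *Fix $\varepsilon\in(0,1/4)$. Given a two-class complete table and $\lambda$ with $\mathrm{OPT}_\lambda\ge1-\varepsilon$, consider the task of finding a one-hot DT with objective at least $1/2+\varepsilon$.*

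1. *The task has no randomised quasi-polynomial algorithm, unless all of NP does.*
2. *For some $c>0$, it has no randomised algorithm with running time $\exp(2^{(\log n)^c})$, unless 3-SAT instances of size $N$ can be solved in randomised time $2^{N^{o(1)}}$.*

*Both statements hold even if an optimal multi-way DT is supplied.*

## 5. The Algorithm

The reduction needs both the number of attributes and the number of categories to grow. With few categories we can search all boxes. With few attributes, we can group the categories into boundedly many cells, so that the value of a box is nearly determined by how many categories it keeps in each cell.

**Proposition 5.1.** *For fixed $q$, $K$ and $\varepsilon>0$, a one-hot DT with objective at least $\mathrm{OPT}_\lambda-\varepsilon$ on a complete table can be found in polynomial time.*

**Theorem 5.2 (Approximation scheme).** *For fixed $K$ and $\varepsilon,\gamma>0$, such a DT can be found for every complete table in time $2^{O(n^\gamma)}$.*

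## 6. Conclusion and Future Work

On complete tables, multi-way sparse DTs can be optimised in polynomial time. One-hot sparse DTs can be approximated in subexponential time when the number of classes is fixed. They cannot be approximated in quasi-polynomial time unless NP has randomised quasi-polynomial algorithms. Under that assumption, no pruning rule or search strategy removes the worst-case cost of one-hot encoding.

The exact complexity between our two bounds remains open. Our proof also does not cover splits on arbitrary subsets of categories, or independent Boolean features with small biases.

## A. Proofs

### A.1. Preliminary lemmas

**Proof of Lemma 3.1.** The $i$-th test on an attribute is a hit exactly when $i$ is its rank. The ranks therefore determine the whole path, and hence the row. So the map from rows to rank vectors is a bijection of $[C]^q$. ∎

**Proof of Lemma 4.1.** We recall the standard argument. Index variables and clauses by $\{0,1\}^d$. If clause $c$ has variables $i_1,i_2,i_3$ and satisfying values $e_1,e_2,e_3$, put $g_c=\prod_k(P(i_k)-e_k)$. If every $g_c$ vanishes, then $\varphi$ is satisfiable.

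The first challenge is $\rho\in\mathbb F^d$. It is bad if $\sum_c g_c\prod_k\rho_k^{c_k}=0$. When $\varphi$ is unsatisfiable this is a nonzero polynomial in $\rho$ of degree at most $d$, so the bad density is at most $d/f$. The sum can be written as
$$\sum_{i_1,i_2,i_3\in\{0,1\}^d}\ \sum_{e\in\{0,1\}^3}W_e(i_1,i_2,i_3)\prod_k(P(i_k)-e_k),$$
with multilinear $W_e$ computable from $\varphi$ and $\rho$.

The prover claims that this sum is zero and removes the $3d$ Boolean variables one at a time. Each message is a univariate polynomial of degree at most two, whose values at $0$ and $1$ must add up to the current claim. Its value at the challenge is the next claim. If the current claim is false and the test passes, the message differs from the true polynomial. At most two challenges then make the next claim true, and we call these bad. The last claim is checked using the three claimed values of $P$. ∎

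**Lemma A.1.** *Suppose the endpoints of an edge are independent and uniform on sets of size at least $C^{2/3}$. Then the edge rings with probability between $\eta/2$ and $2\eta$.*

*Proof.* The indicator of ringing is $\eta\sum_\chi\chi(xy)$, where $\chi$ ranges over a group of $1/\eta$ additive characters. For nontrivial $\chi$, Lindsey's lemma gives $|\sum_{x\in A,y\in A'}\chi(xy)|\le\sqrt{C|A||A'|}$ (see Chor & Goldreich, 1988). The probability is therefore within $C^{-1/6}\le\eta/2$ of $\eta$. ∎

The set $E_{J+1}$ is independent of the values of its endpoints. Hence
$$\Pr[\mathrm{stop}<\infty]\le4M\eta=O(M^{-2}).\tag{1}$$

### A.2. Proof of Proposition 4.2

The DT plays the honest prover. In round $r$ it proceeds as follows.

1. For an ordinary message bit $i$, it reads $u_i$.
2. For a slot in the commitment to $P_j$, it tests the values of $Z$ whose symbols disagree with $P_j$. After a hit it reads $u_0$. Without a hit it reads $Z'$ and $u_1$.
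3. Every edge of $E_r$ now has a read endpoint. If the other endpoint is unread, the DT tests the values that would make the edge ring. If an edge rings, it knows $F(x)$ and stops.
4. Otherwise it reads block $r$, and it reads the unread one of $Z,Z'$ in each slot just opened.

After round $J$, suppose the verifier accepts. The DT reads the vertices of a satisfying assignment to the auxiliary variables. It also reads two corners of each triangle, leaving a corner whose literal is true. If the verifier rejects, it reads all vertices. In both cases it then checks $E_{J+1}$ as in item 3.

This DT computes $F$ and reads exactly the needed blocks. If no edge rings and the verifier accepts, it makes at most $w(x)$ hits on vertices. Otherwise it makes at most $M$.

The verifier rejects only if some level has fewer than $f^2/2$ agreeing slots. The polynomial $P_j$ is independent of the symbols of level $j$, so this has probability at most $de^{-f^2/8}$. Together with (1), the expected excess over $v$ is $o(1)$. ∎

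### A.3. Proof of Proposition 4.3

Fix a DT with error at most $\varepsilon_0$. A *run* is the path of a uniformly random row. A node is *thin* if some unread attribute has fewer than $C^{2/3}$ values left. By Lemma 3.1, a run meets a thin node with probability $O(mC^{-1/3})$. An edge is *covered* if it has a read endpoint.

**Step 1: almost every run pays the baseline.** Call a run *complete* if its output is correct and every attribute named in the output is read. A leaf that is not thin and names an unread attribute is wrong on at least half of its box. So a run is incomplete with probability at most $2\varepsilon_0+O(mC^{-1/3})=o(1/m)$.

Call a run *clean* if it is complete, meets no thin node, has $\mathrm{stop}=\infty$, and ends with every edge covered.

Consider a leaf that is not thin, outputs $\mathrm{stop}=\infty$, and leaves an edge of $E_1\cup\dots\cup E_J$ uncovered. By Lemma A.1 it errs with conditional probability at least $\eta/2$. Such leaves have total mass at most $2\varepsilon_0/\eta$. The same argument applies to $E_{J+1}$ after we also condition on the blocks and the attributes $Z$. With (1), a run fails to be clean with probability $O(M^{-2})$.

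A clean run makes at least $w(x)$ hits on vertices. Call it *tight* if it makes exactly $w(x)$. Let $L$ be the number of hits in blocks that are not needed. Adding up the three kinds of hits gives
$$\mathbb E[\text{hits}]\ge v+\mathbb E[L]+1-\Pr[\text{tight}]-o(1).\tag{2}$$
If $\mathbb E[L]\ge1$ we are done. We assume $\mathbb E[L]<1$ and show that $\Pr[\text{tight}]=o(1)$.

A tight run reads exactly one vertex of each pair $u_0,u_1$, including auxiliary pairs and pairs inside slots. It reads two corners of each triangle and two vertices of each unopened slot. The literal attached to each unread corner must be read. So the read vertices define a satisfying assignment of $\psi$, and hence messages that the verifier accepts.

**Step 2: deadlines.** Call an attribute *fresh* if it is unread and fewer than $C/f$ of its values have been excluded. Let $\sigma_r$ be the first node of the run at which some block $r'\ge r$ has at most one fresh attribute. If there is no such node, let $\sigma_r$ be the leaf. The nodes $\sigma_1,\dots,\sigma_J$ occur in this order, possibly with ties.

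A test changes the status of at most one attribute, so block $r$ still has a fresh attribute at $\sigma_r$. Conditioning on $\sigma_r$ means conditioning on a box. This gives the following fact.

> **(U)** Given $\sigma_r$ and any attributes outside block $r$, the challenge of round $r$ is within $1/f$ of uniform in total variation.

Define the *transcript* of any run as follows. A message bit of round $r$ is $1$ exactly when its vertex $u_1$ is read at $\sigma_r$. The challenges and symbols are those of the row.

**Step 3: messages meet their deadlines.** Let $D_r$ be the event that all of the following hold at $\sigma_r$:

- the node is not thin;
- some edge of $E_r$ is uncovered;
- some block $r'\ge r$ has at least $B/(2f)$ read attributes.

Given such a node, the uncovered edge rings with probability at least $\eta/2$, and then block $r'$ is not needed. Hence $\mathbb E[L]\ge\Pr[D_r]\,\eta B/(4f)$, and $\sum_r\Pr[D_r]=O(Jf/M^2)=o(1)$.

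By Lemma 3.1 and the Chernoff bound, with probability $1-o(1)$ every block has at least $B/(2f)+1$ attributes of rank at most $C/f$. Such an attribute is read as soon as it is no longer fresh. A clean run reads all blocks, so at $\sigma_r$ some block $r'\ge r$ has at most one fresh attribute. The third condition then holds.

Thus, outside an event of probability $o(1)$, a tight run covers $E_r$ by $\sigma_r$ for every $r$. Its transcript then consists of the messages from Step 1, and is accepted.

**Step 4: selected symbols stay hidden.** A run *peeks* if, for some opening round $r$ of a level $j$, the attribute $Z$ of a selected slot of level $j$ is read at $\sigma_r$.

The set $\{Z,u_1\}$ does not cover the cycle of that slot. So on a tight run the slot must be opened. The first such slot is determined by $\sigma_r$, and by (U) it is opened with probability at most $f^3/f^4+1/f$. Hence a run is tight and peeks with probability at most $2d/f=o(1)$.

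**Step 5: the verifier rejects.** It remains to show that a run has an accepted transcript and does not peek with probability $o(1)$.

For $j<d$, consider the deadline of the round that commits to level $j$. Choose a selected slot uniformly, and then a uniform value among those its $Z$ has left at that node. Let $\mu_j$ be the distribution of the resulting symbol. Say that $P$ *fits* level $j$ if
$$\mu_j\{(b,\ell):\ell\ne P(\cdot,b)\}\le1/5 .$$
At level $d$, only the constant that was sent fits. Call level $j$ *doomed* if no polynomial that fits it takes all the values in its list. The verifier rejects if level $d$ is doomed.

*At most one polynomial fits.* Call a slot *narrow* if, at the deadline of its commitment, its $Z$ is unread and has at most $C/(64f^2)$ values left. This requires a rank among the top $C/(64f^2)$. By Lemma 3.1, with probability $1-de^{-\Omega(f^2)}$ no level has more than $f^2/20$ narrow slots. On an accepted run these are at most a tenth of the selected slots. If the run does not peek, no selected $Z$ is read at that deadline.

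For $P\ne P'$, the symbols that agree with both have density at most $(d/f)f^{-2}$. Their $\mu_j$-mass is therefore at most $1/10+64d/f<3/5$. So $P$ and $P'$ cannot both fit.

*Level $0$ is doomed.* The polynomial that fits level $0$, if any, is determined by $\sigma_1$. The bad set of round $r$ in Lemma 4.1 is determined by $\sigma_r$ and the earlier blocks. By (U), a bad challenge occurs with probability $O(d/f)$. Otherwise level $0$ of an accepted transcript is doomed.

*Folding.* Suppose level $j$ is doomed and the tests of its folding round pass. Call $\alpha$ *bad* if some $Q$ takes all the values folded at $\alpha$ and satisfies
$$\mu_j\{(b,\ell):\ell(\alpha)\ne Q(b)\}\le1/10.\tag{3}$$

Suppose $\alpha\ne\alpha'$ are both bad, with polynomials $Q$ and $Q'$. Let $P$ be the multilinear polynomial with $P(\alpha,\cdot)=Q$ and $P(\alpha',\cdot)=Q'$. An affine function is determined by two values, so $P$ fits level $j$. For the same reason, the function sent for each listed point $(a,b)$ equals $P(\cdot,b)$. Hence $P$ takes all the listed values, a contradiction.

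So at most one $\alpha$ is bad. It is determined by the deadline of the round and by attributes outside its block. By (U), it is drawn with probability at most $2/f$.

*Opening.* Let $Q$ be the first polynomial, in a fixed order, that fits level $j+1$. A selected slot of level $j$ *contradicts* $Q$ if its symbol has $\ell(\alpha_j)\ne Q(b)$. Let $G_j$ be the event that all of the following hold:

- the run does not peek, and level $j$ has at least $f^2/2$ selected slots;
- $Q$ exists and violates (3) at $\alpha_j$;
- no opened slot contradicts $Q$.

To bound $\Pr[G_j]$, condition on the deadline of the commitment to level $j$. Below that node, replace every test on a selected $Z$ of level $j$ by its "no" child. The modified DT ignores these attributes. On runs that do not peek, it follows the original DT up to the deadline $\sigma_r$ of the opening round.

In the modified DT, condition on $\sigma_r$ and on all attributes other than block $r$ and the selected attributes $Z$ of level $j$. This fixes $Q$ and $\alpha_j$. The selected attributes remain independent, with the distributions that define $\mu_j$. The challenge is independent of them and within $1/f$ of uniform, by the argument for (U).

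If (3) fails, the expected number of contradicting slots exceeds $f^2/20$. Their number is then at least $f^2/40$, except with probability $e^{-\Omega(f^2)}$. A uniform challenge misses them all with probability at most $(1-1/(40f^2))^{f^3}\le e^{-f/40}$. Hence $\Pr[G_j]=O(1/f)$.

*Conclusion.* The exceptional events of this step have total probability $O(d/f)=o(1)$. Outside them, consider an accepted run that does not peek, and suppose level $j$ is doomed. If the polynomial that fits level $j+1$ takes all the folded values, then it violates (3), because $\alpha_j$ is not bad. An opened slot then contradicts it, so it misses a listed value. Thus level $j+1$ is doomed. By induction level $d$ is doomed, which contradicts acceptance.

Steps 3 to 5 give $\Pr[\text{tight}]=o(1)$, and (2) completes the proof. ∎

### A.4. Proofs of Theorem 4.4 and Corollary 4.5

Set
$$\tau=\frac{\varepsilon_0}{5m},\qquad R=\Big\lceil\max\Big\{\frac{30\ln C}{\tau},(5m)^{1/\delta}\Big\}\Big\rceil,\qquad s=C^{\lceil R(v+0.3)\rceil},\qquad\lambda=\frac1{sC}.$$
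The table has $q=mR$ attributes and the label
$$Y(x_1,\dots,x_R)=g\big(F(x_1),\dots,F(x_R)\big),$$
where $g$ is a uniformly random function into $\{-1,1\}$. Both $m$ and $R$ are polynomial in $d$. So $v$ and the table can be computed by enumeration in time $2^{\mathrm{poly}(d)}$.

**Satisfiable case.** Run the DT of Proposition 4.2 on each copy in turn, and stop if the number of hits exceeds $h=R(v+0.2)$. By Chebyshev's inequality this happens with probability $O(m^2/R)=o(1)$. Otherwise the DT knows $Y$.

A node is determined by its depth and the set of hits on its path. The number of splits is therefore at most
$$mRC\cdot2^{mR}C^{h}=mRC\cdot C^{R(v+0.25)}\le s .$$
Since $\lambda s=1/C$, part 1 follows.

**Unsatisfiable case.** We use a martingale argument in the style of Drucker (2012), with a discounted score of the kind used by Agarwal et al. (2026). For a box $A$ of one copy, let
$$W(A)=\max_T\ \mathbb E\big[\mathbf 1\{T(x)=F(x)\}\,e^{-\tau\cdot\text{hits}}\mid x\in A\big].$$

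Consider the full box. A DT with error above $\varepsilon_0$ scores at most $1-\varepsilon_0\le e^{-\tau(v+1)}$. By Proposition 4.3, any other DT scores at most
$$1-\tau(v+0.8)+\tau^2m^2/2\le e^{-\tau(v+0.7)}.$$

Now take any DT on $R$ copies, and write its current box as $A^1\times\dots\times A^R$. For any test on a box $A$, the definition of $W$ gives
$$W(A)\ge\Pr[\text{yes}]\,e^{-\tau}W(A_{\rm yes})+\Pr[\text{no}]\,W(A_{\rm no}).$$
So $e^{-\tau\cdot\text{hits}}\prod_iW(A^i)$ is a supermartingale.

For a box, let $p$ be the largest conditional probability of a tuple $(F(x_1),\dots,F(x_R))$. The copies are independent on a box, so $p\le\prod_iW(A^i)$. Averaging over the leaves gives
$$\mathbb E\big[p\,e^{-\tau\cdot\text{hits}}\big]\le e^{-\tau R(v+0.7)}.\tag{4}$$

On a fixed box with $p\le C^{-2}$, Hoeffding's inequality shows that the mean of $Y$ exceeds $C^{-1/4}$ in absolute value with probability at most $2\exp(-C^{3/2}/2)$ over $g$. There are at most $2^{mRC}$ boxes. With probability $1-o(1)$ this happens on none of them. Fix such a $g$.

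Suppose the DT has at most $sC^{0.2R}$ splits. Its leaves are of three kinds.

- Leaves with at least $R(v+0.6)$ hits have total mass at most $2sC^{0.2R}C^{-R(v+0.6)}=o(1)$.
- Leaves with fewer hits and $p>C^{-2}$ have total mass at most $C^2e^{-0.1\tau R}\le1/C$, by (4).
- Every other leaf has conditional accuracy at most $1/2+C^{-1/4}$.

The accuracy is thus at most $1/2+o(1)$. Since $\log_2 n\ge R\ge(5m)^{1/\delta}$, we have
$$C^{0.2R}=2^{(\log_2n)/(5m)}\ge2^{(\log_2n)^{1-\delta}}.$$
Finally, a DT with more than $sC$ splits has a negative objective. This proves part 2. ∎

**Proof of Corollary 4.5.** Apply the reduction with $\delta=1/2$ and compute an optimal multi-way DT in time $\mathrm{poly}(n)$. Run the supposed algorithm up to its time limit, and accept if it returns a DT with objective at least $1/2+\varepsilon$. This decides $\varphi$ with bounded error.

We have $\log n\le d^{a}$ for a constant $a$, which gives part 1. For part 2 take $c=1/(2a)$, so that the algorithm runs in time at most $\exp(2^{\sqrt d})$. ∎

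### A.5. Proofs of Proposition 5.1 and Theorem 5.2

We use the following form of weak regularity (Frieze & Kannan, 1999).

**Lemma A.2.** *Fix $\theta>0$ and let $\Gamma$ be a $0/1$ matrix with $\rho$ rows and $C$ columns. In polynomial time we can partition the columns into $O_\theta(1)$ cells with the following property. If two sets of columns $A,A'$ have equally many elements in each cell, then $\|\Gamma\mathbf 1_A-\Gamma\mathbf 1_{A'}\|_1\le\theta\rho C$.*

*Proof.* Let $\Gamma'$ keep the singular values of $\Gamma$ above $\theta\sqrt{\rho C}/3$. Its rank is at most $9/\theta^2$ and its columns have norm at most $\sqrt\rho$. Group these columns into cells of diameter at most $\theta\sqrt\rho/3$. Then $\Gamma-\Gamma'$ and $\Gamma'$ each map $\mathbf 1_A-\mathbf 1_{A'}$ to a vector of Euclidean norm at most $\theta C\sqrt\rho/3$. Cauchy–Schwarz gives the bound, with room to spare for numerical error. ∎

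**Proof of Proposition 5.1.** For a box $A$ and $1\le k\le K$, define
$$V_0(A)=\max_T\Big\{\frac{\#\{x\in A:T(x)=Y(x)\}}{C^q}-\lambda\mathcal S(T)\Big\},\qquad V_k(A)=\frac{\#\{x\in A:Y(x)=k\}}{C^q}.$$
Let $V=(V_0,\dots,V_K)$ and let $|\cdot|$ be the maximum norm. With $\mathrm{dist}(A,A')=\sum_a|A_a\triangle A'_a|/C$, we have $|V(A)-V(A')|\le\mathrm{dist}(A,A')$.

Given a partition of each attribute's categories into cells, the *profile* of a box lists how many categories it keeps in each cell. We prove by induction on $q$ that, for every fixed $\varepsilon$ and any $\lambda>0$, we can compute in polynomial time:

- a partition into a number of cells bounded in terms of $q,K,\varepsilon$;
- for each profile, an estimate within $\varepsilon$ of $V(A)$ for all boxes $A$ with that profile;
- for any given $A$, a DT of value at least $V_0(A)-\varepsilon$.

The case $q=0$ is trivial. Let $q\ge1$ and let $\theta$ be small. Constants in $O(\cdot)$ depend only on $q$.

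A *slice* $z=(a,c)$ is the table with $X_a$ fixed to $c$ and with penalty $C\lambda$. Write $V^z$ for its value vector, which ignores $A_a$. Following the "no" edges from the root of a DT gives
$$V_0(A)=\max_{z_1,\dots,z_t}\Big\{\sum_{i=1}^t\Big(\frac{V_0^{z_i}(A^{i})}{C}-\lambda\Big)+\max_{k\ge1}V_k(A^{t+1})\Big\}.\tag{5}$$
Here $A^1=A$, the category $z_i$ is present in $A^i$, and $A^{i+1}$ is obtained by removing it. For $k\ge1$ we also have $V_k(A)=\sum_{c\in A_1}V_k^{(1,c)}(A)/C$.

Apply the induction hypothesis with accuracy $\theta$ to all $qC$ slices. Suppose each uses at most $\kappa$ cells. For each attribute, apply Lemma A.2 with parameter $\theta/((\kappa+1)q^2)$ to the matrix whose rows are all the cells that the slices assign to that attribute. This yields a common partition.

If $A$ and $A'$ have the same common profile, the $\ell_1$ distances between their slice profiles sum to at most $\theta C^2$. Boxes with equal profiles for a slice have values within $2\theta$ in that slice. The Lipschitz bound then gives
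$$\sum_z|V^z(A)-V^z(A')|=O(\theta C).$$

Let $\kappa'$ be the number of common cells. Round each count in the profile of $A$ down to a multiple of $\lceil\theta C/\kappa'\rceil$. Let $A^\circ$ take that many categories from the start of each cell. Let $G^z(A)$ be the estimate of $V^z(A^\circ)$, rounded to multiples of $\theta$. Then
$$\sum_z|V^z(A)-G^z(A)|=O(\theta C),\qquad |G^z(A)-G^z(A')|\le\mathrm{dist}(A,A')+O(\theta).\tag{6}$$

There are boundedly many boxes $A^\circ$, and hence boundedly many possible functions $G^z$. Refine the common partition so that categories in one cell have the same function.

Now replace $V^z$ by $G^z$ in (5) and in the formula for $V_k$. The resulting problem depends only on refined profiles, so dynamic programming solves it in polynomial time. By (6), the replacement changes $V_k$ by $O(\theta)$.

To bound its effect on the sum in (5), cut any sequence $z_1,\dots,z_t$ into $O(1/\sqrt\theta)$ segments of at most $\lceil\sqrt\theta C\rceil$ steps. Replacing each box by the first box of its segment changes both versions of the sum by $O(\sqrt\theta)$. The slices in a segment are distinct, so by (6) the two versions then differ by $O(\theta)$ per segment. The total error is $O(\sqrt\theta)$ for every sequence, which gives the estimates.

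To build a DT for $A$, follow an optimal sequence of the dynamic program and solve each slice recursively. This loses $O(\sqrt\theta)+q\theta$. A small enough $\theta$ completes the induction. ∎

**Proof of Theorem 5.2.** If $q<2/\gamma$, apply Proposition 5.1. Otherwise $C=n^{1/q}\le n^{\gamma/2}$ and $q\le\log_2n$. Dynamic programming over all boxes then finds an optimal DT in time $2^{qC}\mathrm{poly}(n)=2^{O(n^\gamma)}$. ∎
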